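# A leave-one-out proof of the convergence rate of tensor spline estimation with bivariate current status data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Zhang (2012) estimated a joint cumulative distribution function (CDF) from bivariate current status data by maximizing the likelihood over a class of constrained tensor splines. They showed that the error is $O_p(n^{-\min\{pv,(1-2v)/2\}})$ when the CDF has $p$ continuous derivatives and the number of knots on each axis is of order $n^v$. This paper gives a short proof of that theorem without empirical process theory. The first-order conditions of the likelihood bound the effect of deleting an observation by a diagonal entry of a projection matrix, and the rate follows by taking the trace. The required constrained spline approximation and the consistency theorem are also proved. The rate is obtained in mean square, under fewer conditions, and for the larger spline class used in computation as well.

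## 1. Introduction

Current status data are collected when a subject is examined once and the examination shows only whether an event has already occurred. With two event times $(T_1,T_2)$ and two monitoring times $(C_1,C_2)$, an observation is
$$
X=\bigl(C_1,\;C_2,\;1\{T_1\le C_1\},\;1\{T_2\le C_2\}\bigr).
$$
The aim is to estimate the joint CDF $F_0$ of the event times and its marginals $F_{0,1}$ and $F_{0,2}$.

Gao and Wellner (2013) showed that the nonparametric maximum likelihood estimator (MLE) has Hellinger error at most of order $n^{-1/3}$, up to a logarithmic factor. Wu and Zhang (2012) took advantage of smoothness by restricting the likelihood to a sieve of tensor splines. Their main result, Theorem 3.2 of that paper, gives an error of order $n^{-p/(2p+2)}$ for a suitable number of knots.

Their proof has two stages. Consistency is derived from a lower bound on all likelihoods in the sieve, an entropy bound for convex hulls and a Donsker theorem. The rate is then derived from consistency, local bracketing numbers, a passage from $L_2$ closeness to uniform closeness, and the maximal inequality and rate theorem of van der Vaart and Wellner (1996). Empirical processes also underlie the general theory of sieves [Birgé and Massart (1998)], risk bounds for mixture weights [Dalalyan and Sebbar (2017), Compton et al. (2026)] and later work on related censoring problems [Wu et al. (2018), Wu and Zhou (2026)].

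This paper replaces both stages of the rate proof with one deterministic inequality. For a convex class of $[0,1]$-valued likelihoods in a linear space of dimension $D$, the differences between the fitted values and their leave-one-out versions add up to at most $2D$. The proof takes a few lines of linear algebra. The only probability then needed is the exchangeability of the observations and Markov's inequality.

The method comes from the theory of algorithmic stability [Bousquet and Elisseeff (2002), Koren and Levy (2015)]. The closest earlier result is that of Gonen and Shalev-Shwartz (2018), who obtained an excess risk of order $D/n$ for linear prediction with a Lipschitz, strongly convex loss. For the logarithmic loss, their hypothesis requires every candidate likelihood to be bounded away from zero. Lemma 6.1 below is a variant of their argument in which a weighted projection removes that requirement. Bounding leave-one-out errors by leverages is also an established device [Forster and Warmuth (2002), Mourtada and Gaïffas (2022)], as is the use of convexity to derive likelihood inequalities [van de Geer (1993), Patilea (2001)].

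Section 2 defines the estimator, and Section 3 states its consistency and rate of convergence. Section 4 comments on the scope of the argument. Section 5 proves the theorems from two technical lemmas, which are proved in Section 6. Apart from elementary analysis and probability, only standard properties of $B$-splines are quoted.

## 2. The sieve maximum likelihood estimation method

### 2.1. The likelihood

Let $X_1,X_2,\ldots$ be independent copies of $X$, with $(T_1,T_2)$ independent of $(C_1,C_2)$. The splines are defined on $R=[L_1,U_1]\times[L_2,U_2]$, and the monitoring times take values in $R_0=[l_1,u_1]\times[l_2,u_2]\subset R$. For a triple $\tau=(F,F_1,F_2)$, define a function on $\mathcal X=R_0\times\{0,1\}^2$ by
$$
f_\tau(s,t,\delta_1,\delta_2)=
\begin{cases}
F(s,t), & (\delta_1,\delta_2)=(1,1),\\
F_1(s)-F(s,t), & (\delta_1,\delta_2)=(1,0),\\
F_2(t)-F(s,t), & (\delta_1,\delta_2)=(0,1),\\
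1-F_1(s)-F_2(t)+F(s,t), & (\delta_1,\delta_2)=(0,0).
\end{cases}
$$
The likelihood of a sample of size $n$ is $\prod_{k=1}^n f_\tau(X_k)$.

Let $\mu$ be the product of the law $P_{C_1,C_2}$ of the monitoring times and counting measure on $\{0,1\}^2$. Then $\int f_\tau\,d\mu=1$ for every $\tau$. The law $P$ of $X$ has $\mu$-density $f_0=f_{\tau_0}$, where $\tau_0=(F_0,F_{0,1},F_{0,2})$.

We use one property of maximum likelihood. Suppose that $f$ maximizes $\prod_{k=1}^m f(x_k)$ over a convex class $\mathcal F$ of nonnegative functions that has a strictly positive member. Then every $f(x_k)$ is positive, and differentiating the log likelihood along the segment from $f$ to $g$ gives
$$
\sum_{k=1}^m\frac{g(x_k)-f(x_k)}{f(x_k)}\le0\qquad\text{for all }g\in\mathcal F. \tag{2.1}
$$

### 2.2. The $B$-spline sieve

Fix an order $l\ge1$ and nonrandom knots
$$
L_1=s_1=\cdots=s_l<s_{l+1}<\cdots<s_{p_n}<s_{p_n+1}=\cdots=s_{p_n+l}=U_1 .
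$$
Let $N^{(1)}_1,\ldots,N^{(1)}_{p_n}$ be the normalized $B$-splines of order $l$. Define knots $t_j$ and $B$-splines $N^{(2)}_1,\ldots,N^{(2)}_{q_n}$ on $[L_2,U_2]$ in the same way. The candidate triples are
$$
F(s,t)=\sum_{i,j}\alpha_{i,j}N_i^{(1)}(s)N_j^{(2)}(t),\qquad
F_1=\sum_i\beta_iN_i^{(1)},\qquad F_2=\sum_j\gamma_jN_j^{(2)}. \tag{2.2}
$$

To state the constraints compactly, border the array $\alpha$ by setting
$$
\alpha_{0,j}=\alpha_{i,0}=0,\qquad \alpha_{i,q_n+1}=\beta_i,\qquad \alpha_{p_n+1,j}=\gamma_j,\qquad \alpha_{p_n+1,q_n+1}=1,
$$
and define the weights
$$
w_{i,j}=\alpha_{i+1,j+1}-\alpha_{i+1,j}-\alpha_{i,j+1}+\alpha_{i,j},\qquad 0\le i\le p_n,\quad 0\le j\le q_n .
$$
Since $\alpha_{i,j}=\sum_{i'<i,\,j'<j}w_{i',j'}$, the coefficients $(\alpha,\beta,\gamma)$ correspond one-to-one to the arrays $w$ with sum 1. There are three kinds of weights.

- The *corner* weights are $\alpha_{1,1}$, $\ \beta_1-\alpha_{1,q_n}$, $\ \gamma_1-\alpha_{p_n,1}$ and $1-\beta_{p_n}-\gamma_{q_n}+\alpha_{p_n,q_n}$.
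- The *edge* weights are the successive differences of the four sequences $(\alpha_{i,1})_i$, $(\beta_i-\alpha_{i,q_n})_i$, $(\alpha_{1,j})_j$ and $(\gamma_j-\alpha_{p_n,j})_j$.
- The *interior* weights, with $1\le i<p_n$ and $1\le j<q_n$, are the mixed differences of the original array.

The sieve $\Omega_n$ consists of the triples (2.2) whose weights are all nonnegative. These are exactly the constraints (2.5) of Wu and Zhang (2012).

The $B$-splines are nonnegative and sum to 1, and $N_i^{(1)}$ is supported on $[s_i,s_{i+l}]$. Their tail sums $I_i=\sum_{k>i}N_k^{(1)}$ and $J_j=\sum_{k>j}N_k^{(2)}$ are nondecreasing [de Boor (2001)]. Expressing the coefficients through the weights gives
$$
f_\tau(s,t,\delta_1,\delta_2)=\sum_{i=0}^{p_n}\sum_{j=0}^{q_n}w_{i,j}\,
I_i(s)^{\delta_1}\{1-I_i(s)\}^{1-\delta_1}\,J_j(t)^{\delta_2}\{1-J_j(t)\}^{1-\delta_2}, \tag{2.3}
$$
with $0^0=1$. This is the $I$-spline form that Wu and Zhang use for computation. For $\tau\in\Omega_n$, it shows that $0\le f_\tau\le1$ and that $f_\tau$ is monotone in $s$ and in $t$, in directions determined by $(\delta_1,\delta_2)$. It also shows that all the $f_\tau$ lie in a linear space of dimension at most
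$$
D_n=(p_n+1)(q_n+1).
$$

## 3. Asymptotic properties

Throughout, $p_n\asymp q_n\asymp n^v$ for a fixed $v\in(0,1)$. The following conditions are those of Wu and Zhang (2012), with their numbering.

*Regularity conditions:*

- **(C1)** The two first partial derivatives of $F_0$ are bounded below on $R$ by a positive constant.
- **(C2)** $\partial^2F_0/\partial s\,\partial t\ge b_0>0$ on $R$.
- **(C3)** For an integer $p\ge1$, $F_0\in C^p(R)$ and $F_{0,k}\in C^p[L_k,U_k]$ for $k=1,2$.
- **(C4)** The rectangle $R_0$ carrying the monitoring times lies in the interior of $R$.
- **(C5)** $(C_1,C_2)$ has a Lebesgue density that is bounded away from zero on $R_0$.
- **(C6)** On each axis, the ratio of the largest to the smallest positive knot spacing is bounded in $n$.

Let $h_1$ and $h_2$ be the smallest positive knot spacings on the two axes. The theorems of Wu and Zhang concern the subclass $\Omega_{n,1}\subset\Omega_n$ in which every interior weight is at least
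$$
\kappa_n=b_0h_1h_2/l^2 .
$$
We treat both classes together. Fix either $\Omega_{n,1}$ or $\Omega_n$ as the sieve, and let $\hat\tau_n$ be any measurable choice of maximizer of the likelihood over it. Both sets of weights are compact and convex, and Lemma 6.2 shows that they are nonempty for large $n$. The error is measured by
$$
d^2(\tau,\tau_0)=\|F-F_0\|^2_{L_2(P_{C_1,C_2})}+\|F_1-F_{0,1}\|^2_{L_2(P_{C_1})}+\|F_2-F_{0,2}\|^2_{L_2(P_{C_2})}.
$$

**Theorem 3.1.** *Under* (C2)–(C6), *$d(\hat\tau_n,\tau_0)\to0$ almost surely.*

**Theorem 3.2.** *Assume* (C2)–(C4) *and* (C6), *and let $l\ge p$. There is a constant $K$ such that, for all large $n$,*
$$
E\,d^2(\hat\tau_n,\tau_0)\le K\bigl(n^{-2pv}+n^{2v-1}\bigr).
$$
*In particular,*
$$
d(\hat\tau_n,\tau_0)=O_p\bigl(n^{-\min\{pv,(1-2v)/2\}}\bigr).
$$

**Remark 3.1.** For the sieve $\Omega_{n,1}$, these results contain Theorems 3.1 and 3.2 of Wu and Zhang (2012), whose notation $p_n=O(n^v)$ stands for the order of the number of knots. The choice $v=1/(2p+2)$ gives the error $O_p(n^{-p/(2p+2)})$.

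**Remark 3.2.** The requirement $l\ge p$ is not displayed in the original statement, but that statement needs it. Take independent standard exponential event times, $R\subset(0,\infty)^2$ and uniform monitoring times on $R_0$. On a knot interval of length $a$, any $F_1$ in (2.2) is a polynomial of degree less than $l$. Hence the $l$th difference of $F_{0,1}-F_1$ with step $a/(l+1)$ is at least a constant times $a^l$ in absolute value. Squaring and integrating shows that the integral of $(F_{0,1}-F_1)^2$ over the interval is at least a constant times $a^{2l+1}$. Thus $d(\tau,\tau_0)\ge cn^{-lv}$ throughout $\Omega_n$ for some $c>0$, and the stated rate fails when $l<p$ and $v<1/(2l+2)$. For $l<p$, Theorem 3.2 applies with $l$ in place of $p$.

## 4. Final remarks

The proof needs a positive lower bound for the true density and for one approximating spline, but not for the whole sieve. This is why it covers $\Omega_n$, the class over which Wu and Zhang compute their estimator. That class does not involve the unknown constant $b_0$.

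Condition (C1) is never used. The rate does not depend on (C5) or on the consistency theorem, so the monitoring times may have any distribution on $R_0$. They may be discrete, or satisfy $C_1=C_2$; in the latter case $d$ assesses the joint CDF only along the diagonal. Theorem 3.2 already gives consistency in probability for $v<1/2$. The separate proof of Theorem 3.1 covers $v\ge1/2$ too, and it uses from (C5) only the existence of a density.

As in the original theorems, the knots do not depend on the data. The exchangeability argument does not directly cover knots placed at sample quantiles.

## 5. Proofs of the theorems

Below, $n$ is sufficiently large and $K$ denotes a constant, independent of $n$, whose value may change between occurrences. We write $Pg=\int g\,dP$ and $\mathbb P_ng=n^{-1}\sum_{k\le n}g(X_k)$, and $\|\cdot\|$ is the norm of $L_2(\mu)$. Let $\mathcal F_n$ be the convex class of functions $f_\tau$ with $\tau$ in the chosen sieve, and let $\hat f_n=f_{\hat\tau_n}$. For Theorem 3.1 we may take $p=1$, so $l\ge p$ holds in both proofs.

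By (C2) and two applications of the mean value theorem,
$$
\Pr(s<T_1\le s',\ t<T_2\le t')\ge b_0(s'-s)(t'-t) \tag{5.1}
$$
for every rectangle $[s,s']\times[t,t']\subset R$. By (C4), each of the four quadrants at a point of $R_0$ contains such a rectangle with sides bounded away from zero. Hence $f_0\ge2b$ on $\mathcal X$ for some constant $b>0$. Lemma 6.2 then supplies a nonrandom $f_*\in\mathcal F_n$, depending on $n$, with
$$
f_*\ge b,\qquad \|f_*-f_0\|\le Kn^{-pv}.
$$

For $f\in\mathcal F_n$, put
$$
\psi_f=(f-f_*)^2-\frac{f-f_*}{f_*}.
$$
This is a bounded Lipschitz function of the pair $(f,f_*)\in[0,1]\times[b,1]$, with constants that depend only on $b$. Both proofs rest on two properties of $\psi_f$.

First, since $ff_*\le1$, wherever $f>0$ we have
$$
\psi_f\le\frac{(f-f_*)^2}{ff_*}-\frac{f-f_*}{f_*}=\frac{f_*-f}{f}.
$$
By (2.1), any maximizer $f$ over $\mathcal F_n$ of the likelihood of points $x_1,\ldots,x_m$ therefore satisfies
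$$
\sum_{k=1}^m\psi_f(x_k)\le0. \tag{5.2}
$$

Second, since $\int(f-f_*)\,d\mu=0$, the Cauchy–Schwarz inequality gives
$$
\begin{aligned}
P\psi_f&=\int(f-f_*)^2f_0\,d\mu-\int\frac{(f-f_*)(f_0-f_*)}{f_*}\,d\mu\\
&\ge2b\|f-f_*\|^2-\frac1b\|f-f_*\|\,\|f_0-f_*\|\\
&\ge b\|f-f_*\|^2-\frac{\|f_0-f_*\|^2}{4b^3}.
\end{aligned}
$$
The function $F$ is one of the four components of $f_\tau$, and each of $F_1,F_2$ is a sum of two components. Thus $d^2(\tau,\tau_0)\le5\|f_\tau-f_0\|^2\le10\|f_\tau-f_*\|^2+10\|f_*-f_0\|^2$. For every $\tau$ in the sieve, it follows that
$$
d^2(\tau,\tau_0)\le\frac{10}{b}\,P\psi_{f_\tau}+Kn^{-2pv}. \tag{5.3}
$$

**Proof of Theorem 3.1.** By (5.2) and (5.3), it suffices to show that $\sup_{f\in\mathcal F_n}|(\mathbb P_n-P)\psi_f|\to0$ almost surely. We use the classical grid argument for monotone functions.

Divide $R_0$ into an $M\times M$ grid of congruent rectangles, and hence $\mathcal X$ into $4M^2$ cells $Q$. Write $\operatorname{osc}_Q$ for the supremum minus the infimum on $Q$. For $f\in\mathcal F_n$, monotonicity bounds $\operatorname{osc}_Qf$ by the difference of the values at two opposite corners. For each $(\delta_1,\delta_2)$, these differences telescope along the $2M-1$ diagonals, or antidiagonals, of the grid. Therefore $\sum_Q\operatorname{osc}_Qf\le8M$. The same holds for $f_*$, so $\sum_Q\operatorname{osc}_Q\psi_f\le KM$, with $K$ independent of $M$ and $f$.

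Let $\varphi$ be the density of $(C_1,C_2)$. Splitting each $P(Q)$ according to whether $\varphi\le\sqrt M$ gives
$$
\begin{aligned}
|(\mathbb P_n-P)\psi_f|
&\le\sum_QP(Q)\operatorname{osc}_Q\psi_f+K\sum_Q|\mathbb P_n(Q)-P(Q)|\\
&\le\frac K{\sqrt M}+K\int_{\{\varphi>\sqrt M\}}\varphi+K\sum_Q|\mathbb P_n(Q)-P(Q)|.
\end{aligned}
$$
The last bound does not depend on $f$. Let $n\to\infty$, using the strong law of large numbers, and then let $M\to\infty$. $\square$

**Proof of Theorem 3.2.** Keep the class $\mathcal F_n$ fixed and take $n+1$ observations. Let $f$ maximize their likelihood over $\mathcal F_n$. Let $f_{-i}$ be the estimator $\hat f_n$ computed from the $n$ observations other than $X_i$. The Lipschitz property of $\psi$, inequality (5.2) and Lemma 6.1 give, for every sample,
$$
\sum_{i=1}^{n+1}\psi_{f_{-i}}(X_i)\le\sum_{i=1}^{n+1}\psi_f(X_i)+K\sum_{i=1}^{n+1}|f(X_i)-f_{-i}(X_i)|\le2KD_n .
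$$
Each $f_{-i}$ has the same distribution as $\hat f_n$ and is independent of $X_i$. Taking expectations therefore yields
$$
E\,P\psi_{\hat f_n}\le\frac{2KD_n}{n+1}.
$$
Since $D_n\asymp n^{2v}$, the mean square bound follows from (5.3). Markov's inequality gives the bound in probability. $\square$

## 6. Technical lemmas

**Lemma 6.1.** *Let $\mathcal F$ be a convex class of $[0,1]$-valued functions that has a strictly positive member and lies in a linear space of dimension at most $D$. Given points $x_1,\ldots,x_m$, let $f$ maximize $\prod_kg(x_k)$ over $g\in\mathcal F$, and let $f_{-i}$ maximize $\prod_{k\ne i}g(x_k)$ over $g\in\mathcal F$. Then*
$$
\sum_{i=1}^m|f(x_i)-f_{-i}(x_i)|\le2D .
$$

**Proof.** Let $H$ be the matrix of the orthogonal projection of $\mathbb R^m$ onto
$$
V=\Bigl\{\bigl(g(x_k)/\sqrt{f(x_k)}\,\bigr)_{k=1}^m:\ g\in\operatorname{span}\mathcal F\Bigr\}.
$$
Then $\sum_iH_{ii}=\dim V\le D$, so it suffices to prove $0\le f(x_i)-f_{-i}(x_i)\le2H_{ii}$.

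Fix $i$ and put $e_k=f(x_k)-f_{-i}(x_k)$. Applied to the two maximizers, (2.1) gives
$$
\sum_k\frac{e_k}{f(x_k)}\ge0,\qquad\sum_{k\ne i}\frac{e_k}{f_{-i}(x_k)}\le0 .
$$
Subtracting the first inequality from the second, we obtain
$$
\sum_{k\ne i}\frac{e_k^2}{f(x_k)f_{-i}(x_k)}\le\frac{e_i}{f(x_i)}.
$$
In particular $e_i\ge0$. Because $f_{-i}\le1$ and $e_i\le1$, the vector $z\in V$ with entries $z_k=e_k/\sqrt{f(x_k)}$ satisfies $|z|^2\le2e_i/f(x_i)$. Now $z=Hz$, and the $i$th row of $H$ has squared length $H_{ii}$. By the Cauchy–Schwarz inequality,
$$
\frac{e_i^2}{f(x_i)}=z_i^2\le H_{ii}|z|^2\le2H_{ii}\frac{e_i}{f(x_i)}.
$$
Hence $e_i\le2H_{ii}$. $\square$

The second lemma is the approximation statement for which Wu and Zhang (2012) use Lemma 0.3 of their supplement. We prove it directly. For $p=1$ we use a variant of Schoenberg's variation diminishing approximation. For $p\ge2$ we use a quasi-interpolant [de Boor and Fix (1973)] and then adjust its weights near the boundary of $R$.

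**Lemma 6.2.** *Assume* (C2)–(C4) *and* (C6), *and let $l\ge p$. For all large $n$, there is $\tau_n\in\Omega_{n,1}$ with $\sup_{\mathcal X}|f_{\tau_n}-f_0|\le Kn^{-pv}$.*

**Proof.** Put $h=n^{-v}$. By (C6), all positive knot spacings are of exact order $h$.

*The case $p=1$.* Let $\xi_i=(s_i+\cdots+s_{i+l-1})/l$, and define $\eta_j$ likewise from the knots $t_j$. Take
$$
\alpha_{i,j}=F_0(\xi_i,\eta_j),\qquad\beta_i=F_{0,1}(\xi_i),\qquad\gamma_j=F_{0,2}(\eta_j).
$$
Each spline value in (2.2) is an average of values of its target at points within distance $O(h)$, so the errors are $O(h)$. The weights are the probabilities under $F_0$ of the rectangles into which the lines $s=\xi_i$ and $t=\eta_j$ cut the plane, so they are nonnegative. Moreover, $\xi_{i+1}-\xi_i=(s_{i+l}-s_i)/l\ge h_1/l$ and $\eta_{j+1}-\eta_j\ge h_2/l$. By (5.1), the interior weights are at least $\kappa_n$.

*The case $p\ge2$.* Here $l\ge2$, and we use two standard facts.

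**(a)** The $B$-splines span a space containing all polynomials of degree less than $l$, and $s=\sum_i\xi_iN_i^{(1)}(s)$, where now $\xi_i=(s_{i+1}+\cdots+s_{i+l-1})/(l-1)$ [de Boor (2001)].

**(b)** There are signed measures $\lambda_i$ on $[s_i,s_{i+l}]$, with total variation bounded in terms of $l$ alone, such that $\int N_k^{(1)}\,d\lambda_i=1\{i=k\}$ [de Boor (1976); Schumaker (1981), Theorem 4.41].

Since $N_k^{(1)}(L_1)=1\{k=1\}$ and $N_k^{(1)}(U_1)=1\{k=p_n\}$, we may take $\lambda_1$ and $\lambda_{p_n}$ to be the unit masses at $L_1$ and $U_1$. Let $\eta_j$ and $\nu_j$ be the corresponding points and measures on the second axis. Set
$$
\alpha_{i,j}=\iint F_0\,d\lambda_i\,d\nu_j,\qquad\beta_i=\int F_{0,1}\,d\lambda_i,\qquad\gamma_j=\int F_{0,2}\,d\nu_j .
$$
By (a) and (b), these three linear approximation rules reproduce polynomials of degree less than $l$. The value each returns at a point is bounded by $K$ times the supremum of the absolute value of its input within distance $O(h)$. Subtracting the Taylor polynomial of degree $p-1$ at that point shows that all three errors are uniformly $O(h^p)$.

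It remains to meet the constraints. For $1\le i<p_n$, the measure $A_i=\lambda_{i+1}-\lambda_i$ has bounded total variation and is supported within $O(h)$ of $\xi_i$. By (a) and (b),
$$
\int dA_i=0,\qquad\int s\,dA_i(s)=\xi_{i+1}-\xi_i=\frac{s_{i+l}-s_{i+1}}{l-1}\ge\frac{h_1}{l-1}. \tag{6.1}
$$
The measures $B_j=\nu_{j+1}-\nu_j$ have the analogous properties. Consider the three kinds of weights in turn.

The corner weights are probabilities under $F_0$ of quadrants at the corners of $R$. They are therefore nonnegative.

Each edge weight is $\int G\,dA_i$ or $\int G\,dB_j$, where $G$ is one of
$$
F_0(\cdot,L_2),\qquad F_{0,1}-F_0(\cdot,U_2),\qquad F_0(L_1,\cdot),\qquad F_{0,2}-F_0(U_1,\cdot).
$$
These functions are nondecreasing and of class $C^2$. By (6.1), $\int G\,dA_i=G'(\xi_i)(\xi_{i+1}-\xi_i)+O(h^2)$, and similarly for $B_j$. So every edge weight is at least $-K_0h^2$, for a fixed $K_0>0$.

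Each interior weight is $w_{i,j}=\iint F_0\,dA_i\,dB_j$. The measure $A_i\otimes B_j$ annihilates functions of $s$ alone and functions of $t$ alone. Thus only the mixed term of the second-order Taylor polynomial of $F_0$ contributes, and
$$
w_{i,j}=\frac{\partial^2F_0}{\partial s\,\partial t}(\xi_i,\eta_j)\,(\xi_{i+1}-\xi_i)(\eta_{j+1}-\eta_j)+o(h^2)
\ge\frac{b_0h_1h_2}{(l-1)^2}-o(h^2).
$$
The remainder is uniform in $i,j$ because the second derivatives of $F_0$ are uniformly continuous on $R$. Since $(l-1)^{-2}>l^{-2}$, there is a fixed $c>0$ such that every interior weight is at least $\kappa_n+ch^2$ for large $n$.

We now use this surplus to correct the edge weights. Fix an integer $r\ge2K_0/c$. To each edge weight, transfer the amount $K_0h^2/r$ from each of the $r$ nearest interior weights in the direction perpendicular to its edge. For example, $w_{i,0}$ receives from $w_{i,1},\ldots,w_{i,r}$, and $w_{i,q_n}$ receives from $w_{i,q_n-r},\ldots,w_{i,q_n-1}$. The sum remains 1 and all edge weights become nonnegative. Once $p_n,q_n>2r$, an interior weight gives at most twice, so it loses at most $ch^2$. The new weights therefore define a triple $\tau_n\in\Omega_{n,1}$.

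Finally, the first $r$ and last $r$ $B$-splines on each axis are supported within $O(h)$ of the endpoints. By (C4), for large $n$ we have on $R_0$
$$
I_0=\cdots=I_r=1,\quad I_{p_n-r}=\cdots=I_{p_n}=0,\qquad
J_0=\cdots=J_r=1,\quad J_{q_n-r}=\cdots=J_{q_n}=0 .
$$
Every transfer thus moves weight between two functions in the sum (2.3) that coincide on $\mathcal X$. The function $f_\tau$ is unchanged there, and its error remains $O(h^p)$. $\square$

## References

Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: Exponential bounds and rates of convergence. *Bernoulli* **4** 329–375.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* **2** 499–526.

Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

Dalalyan, A. S. and Sebbar, M. (2017). Optimal Kullback–Leibler aggregation in mixture density estimation by maximum likelihood. arXiv:1701.05009.

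de Boor, C. (1976). On local linear functionals which vanish at all $B$-splines but one. In *Theory of Approximation with Applications* 120–145. Academic Press, New York.

de Boor, C. (2001). *A Practical Guide to Splines*, revised ed. Springer, New York.

de Boor, C. and Fix, G. J. (1973). Spline approximation by quasiinterpolants. *J. Approx. Theory* **8** 19–45.

Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.* **64** 76–102.

Gao, F. and Wellner, J. A. (2013). Global rates of convergence of the MLE for multivariate interval censoring. *Electron. J. Stat.* **7** 364–380.

Gonen, A. and Shalev-Shwartz, S. (2018). Average stability is invariant to data preconditioning. Implications to exp-concave empirical risk minimization. *J. Mach. Learn. Res.* **18**. arXiv:1601.04011.

Koren, T. and Levy, K. (2015). Fast rates for exp-concave empirical risk minimization. In *Advances in Neural Information Processing Systems* **28**.

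Mourtada, J. and Gaïffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *J. Mach. Learn. Res.* **23**. arXiv:1912.10784.

Patilea, V. (2001). Convex models, MLE and misspecification. *Ann. Statist.* **29** 94–123.

Schumaker, L. L. (1981). *Spline Functions: Basic Theory*. Wiley, New York.

van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* **21** 14–44.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Wu, Y., Wang, X., Lin, J., Jia, B. and Owzar, K. (2018). Predictive accuracy of markers or risk scores for interval censored survival data. arXiv:1806.01760.

Wu, Y. and Zhang, Y. (2012). Partially monotone tensor spline estimation of the joint distribution function with bivariate current status data. *Ann. Statist.* **40** 1609–1636.

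Wu, Y. and Zhou, T. (2026). Convergence rates for neural-network estimation with current-status data. arXiv:2606.10119.
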